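\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{The Communication Complexity of Deterministic Safe Screening\\ for Sparse Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening discards features that are certified to be unnecessary, and distributed methods use it to shorten their messages. How much must be communicated before features can be discarded? For $p$ features and a tolerance $\eps$ with $p\ge\mathrm{poly}(1/\eps)$, known lower bounds amount to about one gradient. We settle the question for deterministic protocols and the sparse support vector machine: the cost is $\widetilde\Theta(p\,\eps^{-2/3})$ bits on the busiest link. The lower bound allows arbitrary messages, any number of rounds and unlimited local computation. It holds for discarding just one percent of the features, on instances whose solution has a single nonzero coefficient. Thus, in the worst case, screening costs as much as training, and no deterministic screening or compression scheme gains more than logarithmic factors over the best method that exchanges full vectors. For the Lasso we prove a lower bound of $\Omega(p\,\eps^{-1/5})$. Both bounds are specific to determinism, since a randomized protocol that is always safe needs only $\tO(p)$ bits in high dimension. The proof builds a chain of samples against the protocol and uses hypercontractivity to absorb its messages into small perturbations of the data.
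\end{abstract}

\begin{table}[t]
\centering
\small
\renewcommand\arraystretch{1.15}
\caption{Bounds in the regime $p\ge\mathrm{poly}(n,1/\eps)$. ``Products'' are multiplications of $A$ or $A^\top$ by a vector. The first two rows concern training. The last three concern both training and screening.}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Reference} & \textbf{Model} & \textbf{Methods covered} & \textbf{Bound}\\
\hline
\cite{ks} & Sparse SVM & Deterministic, products only & $\widetilde\Omega(\eps^{-2/3})$ products\\
\cite{kos} & Sparse SVM & Deterministic, products only & $\tO(\eps^{-2/3})$ products\\
\hline
Theorems \ref{thm:svm}, \ref{thm:upper} & Sparse SVM & All deterministic protocols & $\widetilde\Theta(p\,\eps^{-2/3})$ bits\\
Theorem \ref{thm:lasso} & Lasso ($\lambda=\eps$) & All deterministic protocols & $\Omega(p\,\eps^{-1/5})$ bits\\
Theorem \ref{thm:random} & Both & Randomized, always safe & $\tO(p)$ bits\\
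\hline
\end{tabular}
\label{tab:summary}
\end{table}

\section{INTRODUCTION}

Sparse models select a few features out of very many. Let $A=[a_1,\dots,a_n]^\top\in\R^{n\times p}$ have one row per sample, and let its column $A_j$ be the $j$-th feature. We study the Lasso
\begin{equation}
\min_{x\in\R^p}\ \PP(x):=\frac1{2n}\|Ax-b\|_2^2+\lambda\|x\|_1
\label{eq:lasso}
\end{equation}
and the hard-margin sparse support vector machine (SVM), with the labels absorbed into the rows:
\begin{equation}
v(A):=\max_{\|x\|_1\le1}\ \min_{i}\ a_i^\top x\ =\ \min_{\theta\in\Delta_n}\|A^\top\theta\|_\infty .
\label{eq:svm}
\end{equation}
Here $\Delta_n$ is the probability simplex, and the equality is the minimax theorem.

Safe screening \cite{elghaoui,fercoq,ndiaye} uses a dual point to prove that certain coefficients vanish at the optimum. Bao, Wu, Xian and Huang \cite{bao} brought dynamic screening to the setting in which the samples are divided among workers. In their method a server collects a full gradient, applies a screening test, and continues on the surviving features. One of their aims is to reduce communication, since later messages involve only the survivors. They prove that the inactive features outside the equicorrelation set are eventually removed, but they do not bound what is spent before this happens.

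Whether screening saves communication depends on that initial cost, and there is reason to hope that it is small. A good dual point can be checked with one exchange of $\tO(p)$ bits. Until it is found, the workers could send sketches, quantized differences or only the coordinates that have changed. We show that for deterministic protocols all such strategies fail. Table \ref{tab:summary} summarizes the results.

\paragraph{Contributions.}
\textbf{First}, we prove that a deterministic protocol needs $\Omega(p\,\eps^{-2/3})$ bits to discard any fixed fraction of the features of Problem (\ref{eq:svm}) while changing the optimum by at most $\eps$. The same holds for training. A matching upper bound follows from \cite{kos}.
\textbf{Second}, we prove a lower bound of $\Omega(p\,\eps^{-1/5})$ for the Lasso. We do not know whether this exponent is optimal.
\textbf{Third}, we show that the restriction to deterministic protocols is necessary, even if randomized protocols are never allowed to err.

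\subsection{Related Works}

\paragraph{Communication Lower Bounds}
Tsitsiklis and Luo \cite{tl} introduced the deterministic bit model for convex optimization. Their lower bound, like that of \cite{ka}, is linear in the dimension up to logarithms. For $\ell_1$-bounded learning, Acharya et al.\ \cite{acharya} show that communication linear in $p$ is needed. The bounds of \cite{vww,ghadiri} concern regression and linear programming with at least as many samples as variables. The round bounds of \cite{as} restrict the local operations. We know of no earlier bound that exceeds $p$ by a power of $1/\eps$ for Problem (\ref{eq:lasso}) or (\ref{eq:svm}) when $p\ge\mathrm{poly}(n,1/\eps)$.

\paragraph{Matrix--Vector Complexity}
Problem (\ref{eq:svm}) is a zero-sum game. Kornowski and Shamir \cite{ks} prove that deterministic algorithms for such games need $\widetilde\Omega(\eps^{-2/3})$ matrix--vector products, and Karmarkar, O'Carroll and Sidford \cite{kos} attain this number. An oracle bound of this kind does not constrain a worker who knows its rows and may send any function of them. Our bound does, and it shows that each of those products is worth $\widetilde\Omega(p)$ bits.

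\paragraph{Techniques}
The chain in our instances is Nesterov's \cite{nesterov}. Maintaining large fibers against a protocol goes back to Raz and McKenzie \cite{rm}. The closest arguments are the simulation theorems for equality \cite{lm} and for the gap-Hamming problem \cite{cklm}, the second of which uses isoperimetry. They treat functions of separate comparisons, whereas here the differences of several samples can cancel one another. Our randomized protocol combines constraint sampling \cite{clarkson} with the tracking of slacks by sketches over dyadic time intervals, as used in interior point methods \cite{blss}.

\section{PROPOSED METHOD}

We describe the hard instances, then the adversary that finds them, and finally the two protocols.

\subsection{Hard Instances}

Two workers hold matrices $U,V\in[-1,1]^{d\times r}$ with rows $U_i,V_i$. Let $d$ be a power of two and $H$ a $d\times d$ Hadamard matrix. The data matrix is
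\begin{equation}
A(U,V)=\begin{bmatrix}U&H\\-V&-H\end{bmatrix},
\label{eq:instance}
\end{equation}
and each worker owns one block of rows. The last $d$ features force a good dual point to have two nearly equal halves. The first $r$ features then act through $V-U$.

Call $(U,V)$ \emph{closed} if there is a set $I$ of $T$ rows, with $1\in I$, such that $\sum_{i\in I}(V_i-U_i)=0$. The indicator vector of the corresponding $2T$ samples is then orthogonal to every feature. Our closed pairs have the form
\begin{equation}
V-U=\sum_{s=1}^{T-1}(e_{i_{s+1}}-e_{i_s})\,g_s^\top+E .
\label{eq:chain}
\end{equation}
Here $i_1=1,\dots,i_T$ are the rows of $I$, the vectors $g_s\in\R^r$ are long and pairwise orthogonal, and $E$ has small operator norm and vanishes on $I$. Adding one more term $\pm e_{i_T}g_T^\top$ breaks the chain, and the features in the support of $g_T$ can then no longer all be discarded.

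\subsection{The Adversary}

The adversary keeps a large set $S$ of $d\times r$ \emph{templates}. Each template is close to a pair of inputs that is consistent with all messages so far. A \emph{fiber} of $S$ along row $i$ is a maximal nonempty set of templates in $S$ that agree outside row $i$. As long as the fibers along the last row of the chain are large, the chain can still be broken.

\begin{algorithm}[H]
\caption{Adversary}
\label{alg:adv}
\begin{algorithmic}[1]
\STATE Start with $U=V$ and the chain $i_1=1$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE \emph{Listen}: follow the protocol for $\Theta(r)$ bits, keeping as many templates as possible
\IF{$t<T$}
\STATE Pick an unused row $\ell$
\WHILE{most templates have a small fiber along $\ell$}
\STATE \emph{Blur}: add slight noise to row $\ell$ of the templates, and pick a new unused row $\ell$
\ENDWHILE
\STATE \emph{Extend}: set $i_{t+1}=\ell$ and pair the inputs anew, adding a term to (\ref{eq:chain})
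\ENDIF
\ENDFOR
\STATE \emph{Break}: choose $g_T$ supported on the discarded features
\end{algorithmic}
\end{algorithm}

\paragraph{Blurring}
The obstacle is that a hash of $O(r)$ bits can make every row a function of the others, so that all fibers become single points. Blurring repairs this. If the fibers along a row are small, noise of rate $\delta$ in that row multiplies the number of templates by $2^{\Omega(\delta r)}$. Listening and extending lose only a factor $2^{O(r)}$ per round, so at most $O(T/\delta)$ rows are ever blurred. These rows are never used in the chain. They contribute the matrix $E$, of operator norm $O(\sqrt{\delta r})$.

\subsection{Protocols}

The deterministic protocol simulates the algorithm of \cite{kos} with rounded messages and then sparsifies its output. The randomized protocol repeatedly solves the dual problem on the features fetched so far, regularized by the logarithmic barrier of a random sample of features. The barrier ensures that a typical slack changes substantially only a few times, and sketches locate these changes. The details are in the proofs of Theorems \ref{thm:upper} and \ref{thm:random}.

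\section{THEORETICAL ANALYSIS}

This section states the model and the results. The proofs are in the appendix.

\subsection{Assumptions, Definitions, and Properties}

\begin{assumption}[Bounded Data]
The entries of $A$ and $b$ lie in $[-1,1]$, and $\eps,\lambda\in(0,1]$. The samples are divided arbitrarily among $m\ge2$ workers.
\end{assumption}

\begin{definition}[Protocol]
The workers exchange bits with a server, which holds no data and produces the output. A message may be any function of what its sender knows. The cost on an instance is the largest number of bits exchanged with one worker.
\end{definition}

\begin{definition}[Safety]
A protocol that outputs a set $J$ of discarded features is $\eps$-safe if, on every instance, imposing $x_J=0$ changes the optimal value by at most $\eps$.
\end{definition}

\begin{definition}[Clear Instance]
An instance of Problem (\ref{eq:svm}) is clear if one feature equals $\eps\one$ and some $\theta\in\Delta_n$ is orthogonal to all other features.
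\end{definition}

\begin{remark}
Rules that are safe in the usual sense are $0$-safe, so our lower bounds cover them. On a clear instance the solution is unique and has one nonzero coefficient. Every other feature has correlation zero with an optimal dual point, so none is close to being active.
\end{remark}

We use three known results. The notation $\tO$ hides factors polylogarithmic in $m,n,p,1/\eps$ and $1/\lambda$.

\begin{property}[Hypercontractivity {\cite[Section 10.1]{odonnell}}]
\label{prop:hyper}
Let $y$ be uniform on a cube $\{\pm1\}^N$ and $\rho\in[0,1]$. Obtain $w$ by flipping each sign of $y$ independently with probability $(1-\rho)/2$. For sets $F,F'$ of densities $\mu(F),\mu(F')$,
\[
\Pr[y\in F,\ w\in F']\le\big(\mu(F)\mu(F')\big)^{1/(1+\rho)} .
\]
\end{property}

\begin{property}[Matrix Games \cite{kos}]
\label{prop:kos}
A deterministic algorithm finds an $\eps$-equilibrium of any zero-sum game with payoffs in $[-1,1]$ using $\tO(\eps^{-2/3})$ products of the payoff matrix or its transpose with a vector.
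\end{property}

\begin{property}[CountSketch \cite{ccf}]
\label{prop:sketch}
For any $y\in\R^N$ and integer $k\ge1$, a random linear sketch with $O(k\log(N/\zeta))$ entries and a seed of polylogarithmic length estimates every $y_j$ to within $\|y_{-k}\|_2/\sqrt k$ with probability at least $1-\zeta$. Here $y_{-k}$ is $y$ without its $k$ entries of largest magnitude.
\end{property}

\subsection{Theoretical Results}

\begin{theorem}[Lower Bound for the Sparse SVM]
\label{thm:svm}
Fix $\beta\in(0,1)$. There is $c>0$ such that, for all sufficiently small $\eps$ and all $p\ge\eps^{-6}$, the following hold for Problem (\ref{eq:svm}) with some $n\le\eps^{-3}$.
\begin{enumerate}
\item If a deterministic $\eps$-safe protocol discards at least $\beta p$ features on every clear instance, then its cost on some clear instance is at least $c\,p\,\eps^{-2/3}$.
\item A deterministic protocol that always outputs an $\eps$-optimal $x$ has worst-case cost at least $c\,p\,\eps^{-2/3}$.
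\end{enumerate}
\end{theorem}

\begin{theorem}[Matching Upper Bound]
\label{thm:upper}
For $n\le p$, a deterministic protocol of cost $\tO(p\,\eps^{-2/3})$ finds an $\eps$-optimal solution of Problem (\ref{eq:svm}) with $O(n/\eps^2)$ nonzero coefficients. Discarding all other features is $\eps$-safe.
\end{theorem}

\begin{remark}
In the range of Theorem \ref{thm:svm}, three tasks therefore have the same deterministic complexity $\widetilde\Theta(p\,\eps^{-2/3})$: discarding one percent of the features, discarding almost all of them, and training the model.
\end{remark}

\begin{remark}
Every instance has a certificate of $\tO(p+n^2)$ bits per worker. It consists of the features of a basic optimal solution, an optimal dual point, and the workers' rounded products with that point. Hence no fooling set or rectangle size argument can prove Theorem \ref{thm:svm}. The cost lies in finding the certificate.
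\end{remark}

\begin{theorem}[Lower Bound for the Lasso]
\label{thm:lasso}
Fix $\beta\in(0,1)$. There is $c>0$ such that, for all sufficiently small $\eps$ and all $p\ge\eps^{-2}$, the following holds for Problem (\ref{eq:lasso}) with $\lambda=\eps$ and some $n=\Theta(\eps^{-3/5})$. A deterministic $\eps$-safe protocol that always discards at least $\beta p$ features has worst-case cost at least $c\,p\,\eps^{-1/5}$. So does a deterministic protocol that always outputs an $\eps$-optimal $x$. Both statements remain true under the additional constraint $\|x\|_1\le1$.
\end{theorem}

\begin{theorem}[Randomized Screening]
\label{thm:random}
A randomized protocol finds an $\eps$-optimal solution with at most $n+1$ nonzero coefficients at expected cost $\tO(p+n^4/\gamma^4)$. Here $\gamma=\eps/4$ for Problem (\ref{eq:svm}) and $\gamma=\eps\lambda/4$ for Problem (\ref{eq:lasso}). Its output is always correct, so discarding the other features is always $\eps$-safe.
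\end{theorem}

\begin{remark}
Theorem \ref{thm:random} serves to delimit the lower bounds, and its additive term is not optimized. For $n\le\eps^{-3}$ and $p=\eps^{-16}$, screening the sparse SVM costs $\tO(p)$ bits with random coins and $\Omega(p^{25/24})$ bits without them. For a safe stochastic method, such as that of \cite{bao}, the lower bounds apply to each fixed seed and schedule.
\end{remark}

\section{CONCLUSION}

We determined, up to logarithmic factors, the deterministic communication complexity of safe screening for the sparse SVM in high dimension. A protocol may have to pay the full cost of training before it can discard even a small fraction of the features. The Lasso also requires polynomially many gradients' worth of bits. Randomness removes this cost without giving up safety. The exact exponent for the Lasso remains open. Our argument loses there because the blurred samples count in the normalization of the loss.

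\begin{thebibliography}{99}
\small

\bibitem{acharya} J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan. Distributed learning with sublinear communication. In \emph{ICML}, 2019.

\bibitem{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.

\bibitem{bao} R. Bao, X. Wu, W. Xian, and H. Huang. Distributed dynamic safe screening algorithms for sparse regularization. arXiv:2204.10981, 2022.

\bibitem{blss} J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. In \emph{STOC}, 2020.

\bibitem{ccf} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 2004.

\bibitem{cklm} A. Chattopadhyay, M. Kouck\'y, B. Loff, and S. Mukhopadhyay. Simulation theorems via pseudo-random properties. \emph{Comput. Complexity}, 2019.

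\bibitem{clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.

\bibitem{elghaoui} L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. \emph{Pacific J. Optim.}, 2012.

\bibitem{fercoq} O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. In \emph{ICML}, 2015.

\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In \emph{STOC}, 2024.

\bibitem{kos} I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv preprint, 2026.

\bibitem{ka} J. H. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. In \emph{NeurIPS}, 2021.

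\bibitem{ks} G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised version. Preliminary version in \emph{COLT}, 2025.

\bibitem{lm} B. Loff and S. Mukhopadhyay. Lifting theorems for equality. In \emph{STACS}, 2019.

\bibitem{ndiaye} E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. \emph{JMLR}, 2017.

\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{rm} R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica}, 1999.

\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 1987.

\bibitem{vww} S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. In \emph{SODA}, 2020.

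\end{thebibliography}

\appendix

\section{Appendix}

In the lower bounds only two workers hold samples, and we let both see all messages. A protocol is then an ordinary two-party protocol whose length is at most twice its cost. The inputs that reach a node of its tree form a rectangle $X\times Y$, and each leaf determines the output.

\subsection{Basic Lemmas}

Fix $\beta\in(0,1]$ and put $\alpha=\beta/64$. Let $q=2^k$ be the least power of two with $\log_2(1+1/q)\le\alpha/8$, and put $c_0=\sqrt\beta/q$. The entries of our matrices come from
\[
\Sigma=\Big\{q^{-1}\sum\nolimits_{h=0}^{k-1}2^h s_h:\ s_h\in\{\pm1\}\Big\}\subset[-1,1],
\]
an arithmetic progression with $q$ terms and step $2/q$. We identify $\Sigma^r$ with $\{\pm1\}^{kr}$ and call $s_0$ the \emph{lowest sign} of an entry. We write $\mu$ for density under the uniform measure and $\|\cdot\|$ for the Euclidean or operator norm. A fiber is regarded as a subset of $\Sigma^r$. A set $S\subseteq\Sigma^{d\times r}$ is \emph{$a$-thick} along a row if all its fibers along that row have density at least $2^{-ar}$. Finally, let
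\[
\X=\{W\in\Sigma^{d\times r}:\ \|W\|\le2\sqrt r\}.
\]

\begin{lemma}[Distant Points]
\label{lem:far}
Let $Z\subseteq\Sigma^r$ have $\mu(Z)\ge2^{-5\alpha r}$, and let $J\subseteq[r]$ have $|J|\ge\beta r$. Let $g_1,\dots,g_{t-1}\in\{0,\pm2/q\}^r$, where $(r+1)^t\le2^{\alpha r}$. Then $Z$ contains at least $2^{2\alpha r}$ points that differ only in the lowest signs of coordinates in $J$, such that the difference $g$ of any two of them is orthogonal to $g_1,\dots,g_{t-1}$ and satisfies $\|g\|\ge c_0\sqrt r$.
\end{lemma}

\begin{proof}
Fix all other signs so that what remains of $Z$ has density at least $2^{-5\alpha r}$ in $\{\pm1\}^J$. On this cube the inner product with each $g_s$ takes at most $r+1$ values. Fixing these inner products to their most frequent combination leaves density at least $2^{-6\alpha r}$. By Hoeffding's inequality, a Hamming ball of radius $|J|/4$ has density at most $e^{-|J|/8}\le2^{-8\alpha r}$. A greedy choice therefore gives at least $2^{2\alpha r}$ points at pairwise distance more than $\beta r/4$. Each nonzero entry of a difference is $\pm2/q$, so $\|g\|^2\ge\beta r/q^2$.
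\end{proof}

\begin{lemma}[Popular Difference]
\label{lem:popular}
Let $\alpha r\ge4$, and let $Z_0\subseteq\Sigma^r$ consist of at least $2^{2\alpha r}$ points that differ only in lowest signs. For each $z\in Z_0$ let $Y_z\subseteq\Sigma^r$ have $\mu(Y_z)\ge2^{-\alpha r/4}$. Then there are distinct $z,z'\in Z_0$ with
\[
\mu\big(\{y\in Y_z:\ y+z-z'\in Y_{z'}\}\big)\ge2^{-\alpha r}.
\]
\end{lemma}

\begin{proof}
The translates $Y_z+z$ lie in one product set of size $(q+1)^r$. Let $\nu$ be the uniform measure on it. Each translate has measure at least $\eta:=2^{-3\alpha r/8}$, so $u:=\sum_z\nu(Y_z+z)\ge|Z_0|\eta\ge2$. By the Cauchy--Schwarz inequality,
\[
\sum\nolimits_{z\ne z'}\nu\big((Y_z+z)\cap(Y_{z'}+z')\big)\ge u^2-u\ge u^2/2 .
\]
Some intersection thus has measure at least $\eta^2/2\ge2^{-\alpha r}$, and hence at least $2^{-\alpha r}q^r$ elements.
\end{proof}

The next lemma is the analysis of Algorithm \ref{alg:adv}.

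\begin{lemma}[Four Inputs]
\label{lem:main}
There is $C$, depending only on $\beta$, such that the following holds for all integers $T\ge1$, all $\delta\in(0,1)$, $d\ge CT/\delta$ and $r\ge Cd^2$. Consider a deterministic protocol on $\X\times\X$. Suppose that on every closed pair it halts within $T\lfloor\alpha r\rfloor$ bits and outputs a subset of $[r]$ of size at least $\beta r$. Then there are a leaf with rectangle $X\times Y$ and output $J$, inputs $U,U'\in X$ and $V,V'\in Y$, and a set $I\ni1$ of $T$ rows with these properties.
\begin{enumerate}
\item For $D=V-U$ and $D=V'-U'$, we have $\sum_{i\in I}D_i=0$.
\item For $D=V'-U$ and $D=V-U'$, the vector $\sum_{i\in I}D_i$ is supported on $J$, and
\begin{equation}
\|D^\top\theta\|\ge\sqrt r\,\Big(\frac{c_0|\theta_1|}{\sqrt T}-16\sqrt\delta\,\|\theta\|\Big)\qquad\text{for all }\theta\in\R^d .
\label{eq:broken}
\end{equation}
\end{enumerate}
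\end{lemma}

\begin{proof}
Take $C$ so large that the hypotheses imply
\begin{equation}
r\ge2d^2,\quad \delta\alpha r\ge24,\quad d\le\alpha r,\quad (r+1)^T\le2^{\alpha r},\quad d>T+\frac{8(k+4)T}{\delta\alpha}.
\label{eq:params}
\end{equation}
Put $\rho=1-\delta$ and $\sigma^2=18\delta r$.

\paragraph{The invariant.}
In round $t$ the adversary holds:
\begin{itemize}
\item a node of the protocol, with rectangle $X\times Y$;
\item distinct rows $i_1=1,\dots,i_t$, the last of which is denoted by $f$;
\item pairwise orthogonal $g_1,\dots,g_{t-1}\in\{0,\pm2/q\}^r$, each of norm at least $c_0\sqrt r$;
\item a set $G$ of blurred rows, disjoint from $\{i_1,\dots,i_t\}$;
\item a nonempty set $S\subseteq\Sigma^{d\times r}$ of templates.
\end{itemize}
Rows outside $G\cup\{i_1,\dots,i_t\}$ are \emph{unused}. Let $B=\sum_{s<t}(e_{i_{s+1}}-e_{i_s})g_s^\top$. We say that $W\in\X$ \emph{fits} a matrix $M$ if $W_i=M_i$ for all $i\notin G$, and the vectors $R_i=M_i-\rho W_i$, $i\in G$, satisfy
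\begin{equation}
\|R_i\|^2\le\sigma^2,\qquad \sum\nolimits_{i\ne i'}\langle R_i,R_{i'}\rangle^2\le|G|\,\sigma^4/d .
\label{eq:fit}
\end{equation}
The invariant is:
\begin{equation}
\text{for every }M\in S,\ \text{some }U\in X\text{ fits }M\text{ and some }V\in Y\text{ fits }M+B .
\label{eq:inv}
\end{equation}
We call $U,V$ the \emph{witnesses} of $M$, and fix one such pair for each template before every step.

Under (\ref{eq:fit}), both the diagonal and the off-diagonal part of $RR^\top$ have operator norm at most $\sigma^2$. Hence $\|R\|\le6\sqrt{\delta r}$. On the rows in $G$ we have $W-M=\delta W-R$, and therefore
\begin{equation}
W\text{ fits }M\quad\Longrightarrow\quad\|W-M\|\le2\delta\sqrt r+6\sqrt{\delta r}\le8\sqrt{\delta r}.
\label{eq:close}
\end{equation}
In addition to (\ref{eq:inv}), the set $S$ will be $\alpha$-thick along $f$ at the start of each round.

\paragraph{Start.}
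For uniform $M\in\Sigma^{d\times r}$, the diagonal entries of $MM^\top$ are at most $r$. Its off-diagonal part has expected squared Frobenius norm at most $d^2r\le r^2/2$. Markov's inequality gives $\mu(\X)\ge1/2$. Let $S$ be the union of the fibers of $\X$ along row $1$ that have density at least $1/4$. Then $\mu(S)\ge1/4$, and $S$ is $\alpha$-thick along row $1$. The invariant holds at the root with $G=\emptyset$ and $U=V=M$.

\paragraph{Listen.}
Continue the protocol on the witnesses of each template for $\lfloor\alpha r\rfloor$ bits, or until it halts. Move to the node reached by the most templates, and keep only those. At least a fraction $2^{-\alpha r}$ of $S$ survives. The number of fibers along $f$ does not grow, so their average density is at least $2^{-2\alpha r}$. Delete the fibers whose density is below half the average. This removes at most half of the templates. Now $S$ is $3\alpha$-thick along $f$, the invariant holds, and $\mu(S)$ has dropped by a factor of at most $2^{\alpha r+1}$.

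\paragraph{Blur.}
Let $\ell$ be an unused row. Call a fiber along $\ell$ \emph{small} if its density is below $2^{-\alpha r/4}$. Suppose that more than half of $S$ lies in small fibers.

For $M\in S$, obtain $w\in\Sigma^r$ by flipping each sign of $M_\ell$ independently with probability $\delta/2$. The vector $\xi=w-\rho M_\ell$ has independent entries with mean zero and variance at most $(1-\rho^2)/3\le\delta$. Call $w$ \emph{good} for $M$ if $\|\xi\|^2\le\sigma^2$ and, for the vectors $R_i$ of each of the two witnesses,
\[
2\sum\nolimits_{i\in G}\langle\xi,R_i\rangle^2\le\sigma^4/d .
\]
We have $\E\|\xi\|^2\le\delta r$ and $\E\langle\xi,R_i\rangle^2\le\delta\sigma^2$. By Markov's inequality, $w$ fails to be good with probability at most $\frac1{18}+2\cdot\frac{d^2}{9r}\le\frac16$.

Let $M^w$ be $M$ with row $\ell$ replaced by $w$. Row $\ell$ of both witnesses equals $M_\ell$. So if $w$ is good for $M$, they are also witnesses of $M^w$ once $\ell$ is added to $G$.

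Let $S^+$ consist of all $M^w$ such that $M\in S$, and $w$ is good both for $M$ and for at least half of the templates in the fiber of $M$ along $f$. Every fiber of $S^+$ along $f$ then contains at least half of some fiber of $S$ along $f$. All templates in a fiber along $f$ share row $\ell$, so $w$ has the same distribution for each of them. By Markov's inequality, it is bad for more than half of them with probability at most $1/3$. Thus
\[
\Pr\nolimits_w[M^w\in S^+]\ge1-\tfrac16-\tfrac13=\tfrac12\qquad\text{for every }M\in S .
\]
Let $F$ be a small fiber of $S$ along $\ell$, and let $F^+$ be the fiber of $S^+$ with the same other rows. Property \ref{prop:hyper} gives $\mu(F)/2\le(\mu(F)\mu(F^+))^{1/(1+\rho)}$. Hence
\[
\mu(F^+)\ge\mu(F)^{1-\delta}/4\ge2^{\delta\alpha r/4}\mu(F)/4 .
\]
Summing over the small fibers and using (\ref{eq:params}), we obtain
\begin{equation}
\mu(S^+)\ge2^{\delta\alpha r/4}\mu(S)/8\ge2^{\delta\alpha r/8}\mu(S).
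\label{eq:gain}
\end{equation}
Replace $S$ by $S^+$, add $\ell$ to $G$, and try another unused row. Each blur at most halves the least density of a fiber along $f$. There are at most $d\le\alpha r$ blurs, so $S$ stays $4\alpha$-thick along $f$.

\paragraph{Extend.}
Suppose now that the union $S^\circ$ of the fibers along $\ell$ that are not small contains at least half of $S$. At most $|S|/4$ templates of $S^\circ$ have a fiber along $f$ in $S^\circ$ that is less than a quarter of their fiber in $S$. So for at least $|S|/4$ templates of $S^\circ$, that fiber has density at least $2^{-5\alpha r}$. Call the values of the $d-2$ rows other than $f$ and $\ell$ of such a template a \emph{context}. The contexts have density at least $\mu(S)/4$ in $\Sigma^{(d-2)\times r}$.

Fix a context. Let $Y_z$ be the set of $y$ such that the context, completed by $z$ in row $f$ and $y$ in row $\ell$, lies in $S^\circ$. The set $Z=\{z:Y_z\ne\emptyset\}$ has density at least $2^{-5\alpha r}$, and $\mu(Y_z)\ge2^{-\alpha r/4}$ for all $z\in Z$. Apply Lemma \ref{lem:far} with $J=[r]$, and then Lemma \ref{lem:popular}. We obtain $z\in Z$ and $g\in\{0,\pm2/q\}^r$, orthogonal to $g_1,\dots,g_{t-1}$ and of norm at least $c_0\sqrt r$, such that
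\[
Y^*=\{y\in Y_z:\ y+g\in Y_{z-g}\}\quad\text{has density at least }2^{-\alpha r}.
\]

One vector $g_t$ arises in this way for at least a fraction $3^{-r}$ of the contexts. Let $S'$ consist of these contexts, each completed by its own $z$ and by all $y$ in its own $Y^*$. Then $S'$ is $\alpha$-thick along $\ell$, and
\[
\mu(S')\ge\tfrac14\,3^{-r}q^{-r}2^{-\alpha r}\mu(S).
\]
For $M\in S'$, both $M$ and $M'=M+(e_\ell-e_f)g_t^\top$ lie in $S$. Pair the witness $U$ of $M$ with the witness $V$ of $M'$. Since $V$ fits $M'+B=M+B+(e_\ell-e_f)g_t^\top$, the invariant holds for $S'$ with $i_{t+1}=\ell$. Round $t+1$ starts with $S=S'$.

\paragraph{Unused rows never run out.}
The start and all Listen and Extend steps together reduce $\log_2\mu(S)$ by at most $(k+4)rT$. By (\ref{eq:gain}), each blur increases it by at least $\delta\alpha r/8$. Since $\mu(S)\le1$, at any time there have been at most $8(k+4)T/(\delta\alpha)$ blurs. By (\ref{eq:params}), an unused row is always available.

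\paragraph{Break.}
Consider the state after the $T$-th Listen step, and let $I=\{i_1,\dots,i_T\}$. The witnesses of any template satisfy $V_i-U_i=B_i$ for $i\in I$, and these rows of $B$ sum to zero. So the witnesses form a closed pair. The current node is a leaf or has depth $T\lfloor\alpha r\rfloor$. By hypothesis it is therefore a leaf, and its output $J$ has size at least $\beta r$.

Apply Lemma \ref{lem:far} to this $J$ and any fiber of $S$ along $f=i_T$. It gives templates $M$ and $M'=M-e_fg_T^\top$, where $g_T$ is supported on $J$, is orthogonal to $g_1,\dots,g_{T-1}$, and has norm at least $c_0\sqrt r$. Let $U,V$ and $U',V'$ be their witnesses. The first property has just been shown.

The differences $V'-U$ and $V-U'$ have the form $D=B\mp e_fg_T^\top+E$. Here $E$ vanishes outside the rows of $G$, and $\|E\|\le16\sqrt{\delta r}$ by (\ref{eq:close}). Thus $\sum_{i\in I}D_i=\mp g_T$. By orthogonality and the Cauchy--Schwarz inequality,
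\[
\big\|(B\mp e_fg_T^\top)^\top\theta\big\|^2\ge c_0^2\,r\Big(\sum\nolimits_{s<T}(\theta_{i_{s+1}}-\theta_{i_s})^2+\theta_{i_T}^2\Big)\ge\frac{c_0^2\,r\,\theta_1^2}{T}.
\]
This proves (\ref{eq:broken}).
\end{proof}

We call $(U,V)$ and $(U',V')$ the \emph{matched} pairs, and $(U,V')$ and $(U',V)$ the \emph{crossed} pairs. Let $\chi\in\{0,1\}^{2d}$ indicate the rows of $I$ in both blocks of (\ref{eq:instance}).

\begin{lemma}[Dual Points]
\label{lem:dual}
For a matched pair, $\chi$ is orthogonal to all columns of the matrix $A$ in (\ref{eq:instance}). For a crossed pair, $\chi$ is orthogonal to all columns outside $J$, and
\begin{equation}
3\|A^\top\theta\|_\infty\ge\frac{c_0|\theta_1|}{\sqrt T}-16\sqrt\delta\,\|\theta\|\qquad\text{for all }\theta\in\R^{2d}.
\label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
The orthogonality statements follow from Lemma \ref{lem:main}, since the two Hadamard blocks cancel. For (\ref{eq:dual}) consider the pair $(U,V')$; the other is treated identically. Write $\theta=(\theta',\theta'')$ and $u=\|A^\top\theta\|_\infty$. The last $d$ columns give $u\ge\|H^\top(\theta'-\theta'')\|/\sqrt d=\|\theta'-\theta''\|$. The first $r$ columns give
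\[
u\sqrt r\ge\|U^\top\theta'-V'^\top\theta''\|\ge\|(V'-U)^\top\theta'\|-2\sqrt r\,\|\theta'-\theta''\| .
\]
Combine these two bounds with (\ref{eq:broken}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:svm}}

\begin{proof}
Use the constants of the basic lemmas for $\beta/2$ in place of $\beta$. Set
\[
T=\big\lfloor(c_0/(72\eps))^{2/3}\big\rfloor,\qquad16\sqrt\delta=\frac{c_0}{8T^{3/2}} .
\]
Let $d$ be the least power of two with $d\ge CT/\delta$, and let $n=2d$ and $r=p-d-2$. Then $n=O(\eps^{-8/3})$. For small $\eps$ we have $n\le\eps^{-3}$, $r\ge Cd^2$ and $d+2\le\beta p/2$. Append to $A(U,V)$ the two features $\frac1{2T}\one-e_1$ and $\eps\one$.

For a closed pair, the uniform distribution on its $2T$ samples is orthogonal to every feature except $\eps\one$. So the instance is clear, and its value is $\eps$.

Suppose a protocol as in part 1 has cost at most $T\lfloor\alpha r\rfloor/2$ on all clear instances. On these it discards at least $\beta r/2$ of the first $r$ features. Apply Lemma \ref{lem:main}, with $J$ the set of discarded features among the first $r$.

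Consider a crossed pair and any $\theta\in\Delta_n$. If $\theta_1\le1/(4T)$, the first appended feature has correlation at least $1/(4T)\ge3\eps$ with $\theta$. Otherwise (\ref{eq:dual}) and $\|\theta\|\le1$ give
\[
\|A^\top\theta\|_\infty\ge\frac13\Big(\frac{c_0}{4T^{3/2}}-\frac{c_0}{8T^{3/2}}\Big)\ge3\eps .
\]
Hence the crossed instance has value at least $3\eps$. It reaches the same leaf, so the protocol discards $J$ on it. After that, the dual point $\chi/(2T)$ shows that the value is at most $\eps$. This contradicts $\eps$-safety. Since $T\lfloor\alpha r\rfloor=\Omega(p\,\eps^{-2/3})$, part 1 follows.

For part 2, suppose the cost is at most $T\lfloor\alpha r\rfloor/2$, and apply Lemma \ref{lem:main} with $J=[r]$ at every leaf. The output $x$ at the resulting leaf has margin at least $2\eps$ on both crossed instances. So it has margin at least $2\eps$ on the samples built from $U$ and on those built from $V$. This is impossible, because the instance $(U,V)$ has value $\eps$.
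\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
The workers round their entries toward zero to multiples of $\eps/8$. This changes the margin of every feasible $x$ by at most $\eps/8$. It suffices to find a $(3\eps/4)$-optimal solution for the rounded matrix, which we still call $A$.

\emph{Simulation.} All parties run the same copy of the algorithm of Property \ref{prop:kos}. The products it has requested so far are equivalent to the orthogonal projection of $A$ onto a subspace of $\R^{n\times p}$. Each request enlarges this subspace by at most $p$ dimensions. The parties extend a common orthonormal basis accordingly. Each new coordinate of $A$ is a sum of terms known to the individual workers. The server collects these terms and broadcasts the sum, with total error at most $\eps/(8\sqrt{np})$. Requests are answered from the rounded coordinates.

At all times the answers are exact for some matrix $\widetilde A$ with $\|\widetilde A-A\|_F\le\eps/8$. Run in this way on the game $\frac12[\widetilde A,-\widetilde A]$ with accuracy $\eps/8$, the algorithm must halt after $\tO(\eps^{-2/3})$ requests. It yields an $x$ that is $(\eps/4)$-optimal for $\widetilde A$, and hence $(\eps/2)$-optimal for $A$. The cost is $\tO(p\,\eps^{-2/3})$.

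\emph{Sparsification.} We derandomize Maurey's sampling argument. Let $x'$ be the average of $\lceil96n/\eps^2\rceil$ independent vectors from $\{0,\pm e_1,\dots,\pm e_p\}$ with mean $x$. A row $a$ \emph{rejects} $x'$ if $a^\top x'<a^\top x-\eps/4$. By Hoeffding's inequality this has probability at most $e^{-3n}$.

Put $h=\lfloor p\ln(17/\eps)/n\rfloor+1$ and draw a list of $nh$ independent copies of $x'$. A fixed row rejects $h$ or more of them with probability at most $(en)^he^{-3nh}\le e^{-nh}<(\eps/17)^p$. There are at most $(17/\eps)^p$ possible rounded rows. So for some list, every possible row rejects fewer than $h$ members. All parties compute the first such list from $x$. Each worker sends $nh=\tO(p)$ bits to mark the members that its rows reject. Some member is rejected by none of the $n$ rows, and it is $(3\eps/4)$-optimal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lasso}}

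\begin{proof}
Again use the constants for $\beta/2$. For an integer $T$ set
\[
b=\frac{c_0}{3\sqrt T}\,e_1,\qquad \omega=\frac{c_0}{3\sqrt2\,T},\qquad16\sqrt\delta=\omega .
\]
Let $d$ be the least power of two with $d\ge CT/\delta$. Put $n=2d=\Theta(T^3)$, $r=p-d$, and $\eps'=\omega^2/(18n)=\Theta(T^{-5})$. Choose the largest $T$ with $\eps'\ge\eps$, so that $T=\Theta(\eps^{-1/5})$. For small $\eps$ we have $r\ge Cd^2$ and $d\le\beta p/2$. Use the matrix (\ref{eq:instance}), suppose the cost is at most $T\lfloor\alpha r\rfloor/2$, and apply Lemma \ref{lem:main} as in the proof of Theorem \ref{thm:svm}.

For a crossed pair, the minimax theorem and (\ref{eq:dual}) give
\[
\min_{\|x\|_1\le1}\|Ax-b\|=\max_{\|\theta\|\le1}\big(\theta^\top b-\|A^\top\theta\|_\infty\big)\le\omega/3 .
\]
Its optimal value is therefore at most $\eps'+\lambda\le2\eps'$, with or without the constraint $\|x\|_1\le1$.

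On the other hand, if $\chi^\top Ax=0$, then $\|Ax-b\|\ge\chi^\top b/\|\chi\|=\omega$ and $\PP(x)\ge9\eps'$. By Lemma \ref{lem:dual}, this applies to a crossed pair whenever $x_J=0$. Discarding $J$ thus raises the optimum by at least $7\eps$, which contradicts $\eps$-safety.

The bound $\PP(x)\ge9\eps'$ also applies to a matched pair for every $x$. For fixed $x$, the objective is a function of $U$ plus a function of $V$. Its sum over the two crossed pairs therefore equals its sum over the two matched pairs, which is at least $18\eps'$. An $x$ that is $\eps$-optimal for both crossed pairs would make this sum at most $6\eps'$. This proves the bound for training.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

\begin{proof}
The workers first round their data to $\tO(1)$ bits per entry, so that the objective changes by at most $\eps/4$ at every relevant $x$. For the Lasso these are the points with $\|x\|_1\le1/(2\lambda)$, which include the minimizers on every subset of features. The vector $b$ is sent to all parties. It remains to solve the rounded problem to accuracy $\eps/2$.

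\paragraph{Reduction to a test.}
Given a compact convex set $K\subseteq\{\theta:\|\theta\|_1\le2\}$ and $\tau\in[0,1]$, the test returns one of the following:
\begin{itemize}
\item[(a)] a point $\theta\in K$ with $\|A^\top\theta\|_\infty\le\tau+\gamma$;
\item[(b)] a set $L$ of features, known in full to the server, such that no $\theta\in K$ has $\|A_L^\top\theta\|_\infty\le\tau$.
\end{itemize}
For the SVM, take $K=\Delta_n$ and bisect on $\tau$. Outcome (a) shows $v(A)\le\tau+\gamma$, and outcome (b) shows $v(A_L)>\tau$.

For the Lasso, the dual problem maximizes $\mathcal D(\theta)=\theta^\top b-\frac n2\|\theta\|^2$ subject to $\|A^\top\theta\|_\infty\le\lambda$. Take $\tau=\lambda$ and $K=\{\mathcal D\ge v\}$, and bisect on $v\in[0,1/2]$. Points of $K$ have $\|\theta\|\le2/\sqrt n$, hence $\|\theta\|_1\le2$. In outcome (a), the point $\theta/(1+\gamma/\lambda)$ is dual feasible, so by concavity the optimum is at least $v-\eps/4$. In outcome (b), the optimum on $L$ is below $v$.

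In both cases $O(\log(2/\eps))$ tests give a set $L$ whose optimum is within $\eps/2$ of the full optimum. The server solves the problem on $L$. By Carath\'eodory's theorem it can choose a solution with at most $n+1$ nonzero coefficients.

\paragraph{The iterates.}
Treat $\pm A_j$ as $2p$ constraints with slacks $s_j(\theta)=\tau\mp A_j^\top\theta$, and let $w_j(\theta)=|s_j(\theta)|+\gamma$. Define
\[
\psi_j(\theta,\theta')=\min\big\{1,\ (s_j(\theta')-s_j(\theta))^2/w_j(\theta)^2\big\}.
\]
Let $\Lambda=4+\ln(4/\gamma)$ and $N=\lceil16n\Lambda/\gamma^2\rceil+1$. The server fetches a uniform sample $L_0$ of $\tO(nN^2)$ constraints. Every fetched constraint is forwarded to all workers. Each $\psi_j$ is bounded and $O(1/\gamma)$-Lipschitz in the $\ell_1$ norm of its $2n$ arguments. By Hoeffding's inequality and a net, with probability at least $0.9$ the average of $\psi_j$ over $L_0$ is within $1/N$ of its average over all constraints, uniformly on $K\times K$.

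Let $\theta_t$ minimize
\[
\Phi(\theta)=\|\theta\|^2-\frac1{|L_0|}\sum\nolimits_{j\in L_0}\ln(s_j(\theta)+\gamma)
\quad\text{over}\quad K_t=\{\theta\in K:\ s_j(\theta)\ge0\ \ \forall j\in L_t\},
\]
and write $\Phi_t=\Phi(\theta_t)$. If $K_t$ is empty, we have outcome (b). Otherwise the parties compute common estimates with
\begin{equation}
|\hat s_j^{\,t}-s_j(\theta_t)|\le w_j(\theta_t)/10\qquad\text{for all }j,
\label{eq:track}
\end{equation}
as described below. If all estimates are at least $-\gamma/2$, then all slacks are at least $-2\gamma/3$, and we have outcome (a). Otherwise a constraint with a smaller estimate has slack below $-\gamma/4$. The server fetches it and adds it to $L_t$ to form $L_{t+1}$.

The sets $K_t$ are nested. For $u<t$, the optimality of $\theta_u$ implies that $\Phi_t-\Phi_u$ is at least the Bregman divergence of $\Phi$ from $\theta_u$ to $\theta_t$. Since $y-\ln(1+y)\ge\min\{1,y^2\}/4$ for $y>-1$, we get
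\begin{equation}
\Phi_t-\Phi_u\ge\|\theta_t-\theta_u\|^2+\frac1{4|L_0|}\sum\nolimits_{j\in L_0}\psi_j(\theta_u,\theta_t).
\label{eq:pyth}
\end{equation}
Each step moves $\theta_t$ by at least $\gamma/(4\sqrt n)$, and $\Phi$ varies by at most $\Lambda$ on $K_0$. So there are at most $N$ steps.

\paragraph{Tracking the slacks.}
To \emph{refresh} a slack is to collect and broadcast it to precision $\gamma/100$. At $t=0$ all slacks are refreshed. For $t\ge1$, let $u$ be $t$ with its lowest nonzero binary digit cleared, and put
\[
y_j=\frac{s_j(\theta_t)-s_j(\theta_u)}{|\hat s_j^{\,u}|+\gamma},\qquad k_t=\big\lceil12p\,(\Phi_t-\Phi_u+1/N)\big\rceil .
\]
By (\ref{eq:track}) at time $u$, the sampling guarantee and (\ref{eq:pyth}), we have $\sum_j\min\{1,y_j^2\}\le k_t$. The vector $y$ is a sum of vectors known to the individual workers. Let $\eta=1/(100\log_2(2N))$. By Property \ref{prop:sketch} with $k=\lceil k_t/\eta^2\rceil$, a fresh sketch of $\tO(k_t)$ entries estimates every $y_j$ to within $\eta$, except with probability $1/(10N)$. Rounding the entries to $\tO(1)$ bits makes the error at most $2\eta$.

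The parties refresh the slacks whose estimate of $|y_j|$ exceeds $3\eta$. There are at most $k_t/\eta^2$ of them. For the others they set $\hat s_j^{\,t}=\hat s_j^{\,u}$. Such a slack has changed by at most $6\eta\,w_j(\theta_u)$ between times $u$ and $t$. An estimate is copied at most $\log_2(2N)$ times after its last refresh, so its error is at most $0.08\,w_j(\theta_t)+\gamma/100$. This proves (\ref{eq:track}) by induction.

The intervals $(u,t]$ of any one length are disjoint, and their lengths are powers of two. Hence $\sum_tk_t=O(p\Lambda\log N+N)$. Together with the fetched constraints, the test costs $\tO(p+n^2N^2)=\tO(p+n^4/\gamma^4)$.

\paragraph{Safety.}
A run succeeds with probability at least $0.8$. The server verifies outcome (b) by itself, and outcome (a) by refreshing all slacks. If verification fails or a run exceeds its budget, the test restarts with new coins. The output is then always correct, and the expected cost grows by a constant factor.
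\end{proof}

\end{document}
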